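# Sharp finite-sample error rates for the permuted score test under arbitrary confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permuted score test shuffles the treatment without regard to the covariates. It is exact when the treatment is unconfounded, but its known guarantees under confounding are asymptotic. We ask how much damage the worst possible confounders can do at a given sample size. We answer this question in the weighted Gaussian linear model, which is the large-count, small-dispersion limit of negative binomial regression. Let there be $n$ samples and $p$ covariates, and put $d=n-p$. With equal weights and a balanced treatment, the worst-case error in the level has exact order $d^{-2}$, however large $p$ is. The order becomes $\sqrt{\min(p,d)}\,d^{-3/2}$ for a one-sided test of an unbalanced treatment, and $d^{-1}$ for unequal weights. We also locate the point at which small $p$-values become unreliable: the relative error at level $\alpha$ vanishes uniformly over designs if and only if $\log(1/\alpha)=o(\sqrt d)$. At the threshold we compute the limiting inflation factor.

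**Keywords**: confounding, finite-sample inference, multiple testing, permutation test, spherical harmonics

Barry, Niu, Katsevich and Lin (2025) proposed to test for differential expression by fitting a null regression once and recomputing a score statistic on shuffled copies of the treatment. They proved that the test has two routes to validity, a property they call confounder adjustment via marginal permutations (CAMP). If the treatment is independent of the covariates, the test is exact for any outcome distribution. If the treatment is confounded but the outcome model is correct, the test is valid as $n\to\infty$ with the covariate distribution fixed.

The second route is the surprising one, because a shuffled treatment looks nothing like a confounded treatment. The limit theorem does not say what this mismatch costs. The cost might grow with the strength of confounding, with the number of covariates, or with the stringency of the level. We therefore ask: *if an adversary chooses the covariates after seeing the treatment, how far can the type-I error be moved from its nominal value?*

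In the Gaussian model, the answer is very little. For a balanced treatment and equal weights, the error at level $0.05$ is at most $0.32\,d^{-2}+O(d^{-5/2})$ for every design. No condition is placed on overlap, leverage, collinearity or $p/n$. We determine the exact worst-case order in this case and two others, and we show that the protection ends when $\log(1/\alpha)$ reaches order $\sqrt d$.

Section 1 sets up the problem. Section 2 states the results and connects them to negative binomial (NB) regression. Section 3 reviews related work, and Section 4 discusses limitations. Proofs are in the Appendix.

## 1 Background

### 1.1 Problem setup and the permuted score test

Let $X\in\{0,1\}^n$ be the treatment and $q$ the fraction of treated samples. Let $Z\in\mathbb R^{n\times p}$ be the covariate matrix and $W=\mathrm{diag}(W_i)$ a matrix of known positive weights. We call $(X,Z,W)$ the *design* and hold it fixed, so the results apply conditionally whatever the joint law of treatment and covariates. The null model is
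$$Y=Z\beta+\sigma W^{-1/2}\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}$$
with $\beta$ and $\sigma>0$ unknown. Let $\hat\beta$ be the weighted least squares estimate and $\hat r=W(Y-Z\hat\beta)$. The score statistic is
$$T(X)=\frac{X^\top\hat r}{\sqrt{X^\top WX-X^\top WZ(Z^\top WZ)^{-1}Z^\top WX}}.\tag{2}$$
The right-tailed permutation $p$-value and its error are
$$\hat p=\mathbb P_\pi[T(X_\pi)\ge T(X)],\qquad \mathrm{Err}=\sup_{0<\alpha<1}\big|\mathbb P(\hat p\le\alpha)-\alpha\big|.$$
Here $\pi$ is uniform among the permutations for which (2) is defined, that is, $X_\pi\notin\mathrm{col}(Z)$. The two-sided test uses $|T|$. With equal weights it is the test of Draper and Stoneman (1966).

Upper bounds on Err also cover the Monte Carlo $p$-value $\hat p_B$ computed from $B$ independent permutations. Indeed, for $1\le k\le B$, we have $\mathbb P(\hat p_B\le k/(B+1))=\mathbb P(\hat p\le U_{(k)})$. Here $U_{(k)}$ is the $k$th smallest of $B$ independent uniform variables, and its mean is $k/(B+1)$.

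### 1.2 Shortcomings of existing guarantees

DiCiccio and Romano (2017) and Barry et al. (2025) show that the sampling and permutation distributions share a normal limit. Ai and Niu (2026) extend this argument to a wide class of empirically studentized scores. These validity theorems concern a fixed level and, for regression scores, a fixed number of covariates. They provide neither a rate nor uniformity over designs.

## 2 Permuted score test: finite-sample theory

### 2.1 Expansions of the type-I error

We make three assumptions throughout.

**Assumption 1** (Identifiability). *$Z$ has rank $p$, its column space contains the intercept $\mathbf 1$, and $X\notin\mathrm{col}(Z)$.*

**Assumption 2** (Group sizes). *$q_0\le q\le1-q_0$ for a constant $q_0>0$.*

**Assumption 3** (Comparable weights). *$\max_iW_i\le K\min_iW_i$ for a constant $K$.*

Write $d=n-p$ and $r=\min(p,d)$. Let $P$ be the orthogonal projection onto the $d$-dimensional space $V=\mathrm{col}(W^{1/2}Z)^\perp$, and put
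$$u=\frac{PW^{1/2}X}{\|PW^{1/2}X\|},\qquad v=\frac{PW^{1/2}X_\pi}{\|PW^{1/2}X_\pi\|},\qquad\theta=\frac{P\epsilon}{\|P\epsilon\|}.$$
Then $T(X)=\sigma\langle u,\epsilon\rangle$, the vector $\theta$ is uniform on the unit sphere of $V$, and
$$\hat p=\mathbb P_v[\langle v,\theta\rangle\ge\langle u,\theta\rangle].\tag{3}$$
Without confounding, $u$ is a draw from the law of $v$. With confounding, it can be highly atypical.

Let $G_k$ be the Gegenbauer polynomial of degree $k$ for the sphere in $\mathbb R^d$, normalized by $G_k(1)=1$. For a unit vector $a\in V$ and an independent copy $v'$ of $v$, define
$$m_k(a)=\mathbb E\,G_k(\langle a,v\rangle),\qquad e_k=\mathbb E\,G_k(\langle v,v'\rangle).$$
For $k\ge1$, both vanish if $v$ is uniform on the sphere. Let $H_k$ be the monic Hermite polynomials and $\varphi$ the standard normal density. Put $z=\Phi^{-1}(1-\alpha)$ and
$$c_k(\alpha)=\varphi(z)H_{k-1}(z)H_k(z)/k!.$$

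The first result applies to any resampling scheme of the form (3).

**Proposition 1** (Level of a test with the wrong reference distribution). *Let $u\in V$ be any unit vector. Let $v\in V$ be any random unit vector such that $\mathbb P(\sqrt d\,|\langle a,v\rangle|\ge t)\le2e^{-t^2/C_0}$ for all unit $a$ and all $t>0$. Then, uniformly in $\alpha\in(0,1)$,*
$$\mathbb P(\hat p\le\alpha)-\alpha=-\sum_{k=1}^4c_k(\alpha)m_k(u)+O\Big(\sum_{k=1}^4\big(e_k+d^{-3/4}|m_k(u)|\big)+d^{-5/2}\Big).$$
*The implied constant depends only on $C_0$.*

The $e_k$ govern the *variance* of the permutation distribution function. The remainder is thus of the order of that variance, and not of its square root. For permuted treatments the terms can be evaluated explicitly.

**Proposition 2** (Explicit expansions). *Suppose the weights are equal, and let $\kappa=(1-2q)/\sqrt{q(1-q)}$. Uniformly over $\alpha$ and over designs,*
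$$\mathbb P(\hat p\le\alpha)-\alpha=\frac{\kappa\,\varphi(z)}{d^{3/2}}\Big[\frac z2\sum_iu_iP_{ii}-\frac{H_2(z)H_3(z)}6\sum_iu_i^3\Big]+O\Big(\frac1{d^2}+\frac r{d^{5/2}}\Big).\tag{4}$$
*If moreover $q=1/2$, then*
$$\mathbb P(\hat p\le\alpha)-\alpha=\frac{\varphi(z)}{d^2}\Big[\frac{H_3(z)H_4(z)}{12}\sum_iu_i^4-H_1(z)H_2(z)\Big(\sum_iu_i^2P_{ii}-\frac1d\sum_iP_{ii}^2\Big)\Big]+O(d^{-5/2}).\tag{5}$$

In (5), the design enters through two numbers, each at most one in absolute value. The first is large when a few samples carry the information about the treatment. The second is large when those samples have unusual leverage $1-P_{ii}$. At $\alpha=0.05$ their coefficients are about $0.025/d^2$ and $-0.289/d^2$.

### 2.2 CAMP in finite samples

**Theorem 1** (Worst-case error). *There are positive constants $c,C,d_0$, depending only on $q_0$ and $K$, such that the following hold for every $X$ satisfying Assumption 2 and every $p\ge2$ with $d\ge d_0$. The suprema are over designs with this $X$ and this $p$.*

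*(a) For equal weights and $q=1/2$,*
$$c\,d^{-2}\le\sup_Z\mathrm{Err}\le C\,d^{-2}.$$

*(b) For equal weights and $|q-1/2|\ge q_0$,*
$$c\sqrt r\,d^{-3/2}\le\sup_Z\mathrm{Err}\le C\sqrt r\,d^{-3/2}.$$

*(c) For $K>1$,*
$$c\,d^{-1}\le\sup_{Z,W}\mathrm{Err}\le C\,d^{-1}.$$

*For the two-sided test with equal weights, $\mathrm{Err}\le Cd^{-2}$ whether or not $q=1/2$.*

In particular, the test is asymptotically exact whenever $n-p\to\infty$, even if $p/n\to1$. Multiple testing, however, requires small *relative* error at small levels. Let $\psi$ be the cumulant generating function of a standardized Bernoulli$(q)$ variable.

**Theorem 2** (Phase transition for small $p$-values). *Consider any sequence of designs with $d\to\infty$ and any levels $\alpha\to0$. Put $\lambda=\log(1/\alpha)/\sqrt d$.*

*(a) If $\lambda\to0$, then $\mathbb P(\hat p\le\alpha)/\alpha\to1$.*

*(b) If the weights are equal and $\lambda$ is bounded, then*
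$$\frac{\mathbb P(\hat p\le\alpha)}{\alpha}=\exp\Big\{2\lambda^2-\sum_i\psi(2\lambda u_i)\Big\}+o(1).\tag{6}$$

For $q=1/2$ we have $\psi(t)=\log\cosh t\le t^2/2$, so the factor in (6) is at least one. With a single confounder it can equal $e^{2\lambda^2}/\cosh^2(\sqrt2\lambda)$; see design $\mathcal D(1,1)$ in Appendix F. This exceeds one for every $\lambda>0$. It is about $1.6$ at $\lambda=1$ and $41$ at $\lambda=2$.

Together, the theorems show that the relative error vanishes uniformly over designs and over $\alpha\ge\alpha_d$ if and only if $\log(1/\alpha_d)=o(\sqrt d)$. A Bonferroni correction is therefore asymptotically valid under arbitrary confounding for $\exp\{o(\sqrt d)\}$ genes. By (6), it can fail for $\exp\{\lambda\sqrt d\}$ independent genes when $\lambda$ is a large constant.

### 2.3 Consequences for NB regression

Let $Y_i$ be independent NB variables with means $\mu_i=\exp(\beta^\top Z_i)$ and dispersion $\phi$. Barry et al. (2025) fit this model with a working dispersion $\bar\phi$. They use (2) with residuals $\hat r_i=(Y_i-\hat\mu_i)/(1+\bar\phi\hat\mu_i)$ and weights $\hat\mu_i/(1+\bar\phi\hat\mu_i)$. Model (1) describes their test when counts are large and dispersion is small, with $n$ held fixed.

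**Proposition 3** (Large-count limit). *Fix $n$, $X$ and $Z$. Let $\min_i\mu_i\to\infty$ and $\phi\to0$. Suppose that $\mu_i/(1+\phi\mu_i)$ and $\mu_i/(1+\bar\phi\mu_i)$, each divided by its value at $i=1$, both converge to $W_i>0$. Then the law of the NB permutation $p$-value converges in total variation to the law of $\hat p$ under (1).*

If also $\phi\mu_i\to\infty$ and $\bar\phi\mu_i\to\infty$, the limiting weights are equal whatever the ratio $\bar\phi/\phi$. In that regime the two-sided NB test has limiting error at most $C/(n-p)^2$, under arbitrary confounding and a misspecified dispersion.

### 2.4 Conceptual comparison to existing methods

The $t$-test is exact under (1), but has no finite-sample guarantee for a randomized treatment with arbitrary outcomes. The permuted score test has that guarantee, and Theorem 1 gives its price. Reporting the larger of the two $p$-values is valid in both settings. Our results show that this safeguard matters little at conventional levels, but is needed once $\log(1/\alpha)$ has order $\sqrt d$.

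Normality cannot simply be dropped. Among i.i.d. error laws with finite positive variance, only the normal law gives $\sup_Z\mathrm{Err}\to0$ (Appendix H).

## 3 Additional related literature

**Finite-sample tests for regression coefficients.** Lei and Bickel (2021), Wen, Wang and Wang (2025) and Guan (2024) construct tests with finite-sample guarantees under exchangeable errors. Their error assumption is weaker than ours, but their procedures are built for that purpose and differ from the permuted score test. Toulis (2019) gives non-asymptotic bounds for randomization tests in which residuals stand in for unobserved errors. We are not aware of an earlier design-uniform rate, upper or lower, for permuting a confounded treatment.

**Spherical geometry of permutation tests.** The closest technical precedent is He, Basu, Zhao and Owen (2019). To approximate two-sample permutation $p$-values, they write the $p$-value as the fraction of permuted points in a spherical cap. They then compute its mean and variance given the observed correlation. We use the same picture and the same conditioning. Their setting has no covariates, so their test is exact and the question of its level does not arise.

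**Random projections.** Sudakov (1978) and Diaconis and Freedman (1984) showed that most one-dimensional projections of a high-dimensional point cloud look alike. This phenomenon underlies Proposition 1. Bobkov, Chistyakov and Götze (2020) obtain normal approximation at rate $(\log d)/d$ for a typical projection. Our rate can be smaller because it concerns a rejection probability, in which the first-order fluctuations average out.

## 4 Discussion

Under a Gaussian outcome model, the worst that confounding can do to the permuted score test is governed by the residual degrees of freedom, the balance of the treatment, and the equality of the weights. The real limit of the method lies in the far tail.

Several questions remain open. The leading terms in (4) and (5) are explicit, but the remainder constants are not, so the results do not certify a numerical level at small $d$. The constants depend on $q_0$, which leaves out very rare treatments. Proposition 3 has no rate, and we do not claim that the fast rates hold at a fixed positive dispersion.

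## References

Adamczak, R., Chafaï, D. and Wolff, P. (2016). Circular law for random matrices with exchangeable entries. *Random Structures & Algorithms* 48.

Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.

Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere*. Springer.

Barry, T., Niu, Z., Katsevich, E. and Lin, X. (2025). The permuted score test for robust differential expression analysis. arXiv:2501.03530.

Bobkov, S., Chistyakov, G. and Götze, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. *Annals of Probability* 48.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics* 12.

DiCiccio, C. and Romano, J. (2017). Robust permutation tests for correlation and regression coefficients. *Journal of the American Statistical Association* 112.

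Draper, N. and Stoneman, D. (1966). Testing for the inclusion of variables in linear regression by a randomisation technique. *Technometrics* 8.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Annals of Statistics* 52.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

He, H., Basu, K., Zhao, Q. and Owen, A. (2019). Permutation $p$-value approximation via generalized Stolarsky invariance. *Annals of Statistics* 47.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lei, L. and Bickel, P. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.

Sudakov, V. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Mathematics Doklady* 19.

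Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218 (revised version).

Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. *Annals of Statistics* 53.

---

**Organization of Appendix**: Appendix A fixes notation, and Appendix B collects standard tools. Appendix C computes moments of the permuted treatment. Appendices D–G prove Propositions 1 and 2 and Theorems 1 and 2. Appendix H treats non-Gaussian outcomes.

## A Notation

Constants $c,C$ and implied constants depend only on $q_0$ and $K$, or on $C_0$ in Appendix D. We take $d$ sufficiently large throughout. A variable is *subgaussian* if its absolute value exceeds $t$ with probability at most $2e^{-ct^2}$. We write $\bar\Phi=1-\Phi$.

Let $f(t)\propto(1-t^2/d)_+^{(d-3)/2}$ be the density of $\sqrt d\langle u,\theta\rangle$, and let $F$ be its survival function. Let $Q_k$ be the orthonormal polynomials of $f$ with positive leading coefficients, so that $G_k(\rho)=Q_k(\sqrt d\rho)/Q_k(\sqrt d)$. Put
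$$A_k(t)=\int_t^\infty Q_kf,\qquad t_\alpha=F^{-1}(\alpha),\qquad\ell_\alpha=1+|t_\alpha|,\qquad\mathcal I=[d^{-3},1-d^{-3}].$$

Rescaling $W$ does not change $\hat p$, so we assume $\mathrm{tr}(PW)=d$. Then $1/K\le W_i\le K$, and equal weights means $W=I$. Let $x$ be $X$ centered and scaled so that $\|x\|^2=n-1$. For an unrestricted uniform permutation $\pi$, put
$$y=PW^{1/2}x_\pi,\qquad\Delta=\|y\|^2-d.$$
Since $\mathbb Ex_\pi x_\pi^\top=I-\mathbf 1\mathbf 1^\top/n$ and $PW^{1/2}\mathbf 1=0$, we have $\mathbb Ey=0$, $\mathbb Eyy^\top=PWP$ and $\mathbb E\Delta=0$. The vector $v$ is $y/\|y\|$ conditioned on $y\ne0$.

## B General lemmas

**Lemma 1** (Gegenbauer polynomials).

*(a) For unit vectors $a,a'$,*
$$\mathbb E\big[Q_k(\sqrt d\langle a,\theta\rangle)\mid\langle a',\theta\rangle\big]=G_k(\langle a,a'\rangle)\,Q_k(\sqrt d\langle a',\theta\rangle).$$

*(b) For all $k\ge j$ and $|\rho|\le1$, $\ |G_k(\rho)|\le C_j(|\rho|^j+d^{-j/2})$.*

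*(c) For $k\ge1$, $A_k(t)=(d-t^2)f(t)Q_k'(t)/\{k(k+d-2)\}$. For fixed $k$, the coefficients of $Q_k$ are within $O(1/d)$ of those of $H_k/\sqrt{k!}$.*

*(d) For $\alpha\in\mathcal I$ and fixed $k$,*
$$\ell_\alpha\le C\sqrt{\log d},\qquad f(t_\alpha)\le C\ell_\alpha\min(\alpha,1-\alpha),\qquad A_k(t_\alpha)Q_k(t_\alpha)=c_k(\alpha)+O(d^{-3/4}).$$
*Also $\ell_{\alpha'}\le C\ell_\alpha$ whenever $\alpha'\in\mathcal I$ and $|\alpha'-\alpha|\le\min(\alpha,1-\alpha)/2$.*

*Proof.* We use classical formulas from Atkinson and Han (2012, Chapter 2). Part (a) is the Funk–Hecke formula.

For (b), Laplace's formula gives $G_k(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $\min(1,|\rho|+|\zeta|)$, and $\mathbb E|\zeta|^j\le C_jd^{-j/2}$.

For (c), integrate the Gegenbauer equation $((d-t^2)fQ_k')'=-k(k+d-2)fQ_k$. The coefficient claim holds because each fixed moment of $f$ is within $O(1/d)$ of the normal moment.

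For (d), we have $f(t)\le Ce^{-t^2/4}$ everywhere, and $f/\varphi=1+O(d^{-3/4})$ on $|t|\le10\sqrt{\log d}$. Hence $t_\alpha=z+O(d^{-3/4})$ on $\mathcal I$. The claims now follow from (c) and the normal Mills ratio. $\square$

**Lemma 2** (Three known inequalities).

*(a) (Adamczak, Chafaï and Wolff, 2016, Theorem 3.1.) If $g$ is convex and $L$-Lipschitz on $[0,1]^n$ and $\pi$ is a uniform permutation, then $\mathbb P(|g(X_\pi)-\mathbb Eg(X_\pi)|\ge t)\le2e^{-ct^2/L^2}$.*

*(b) (Lévy's inequality; Ledoux, 2001.) If $\omega$ is uniform on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$ and $g$ is $L$-Lipschitz, then $\mathbb P(|g(\omega)-\mathrm{med}\,g|\ge t)\le2e^{-ct^2/L^2}$.*

*(c) If $g$ is a homogeneous polynomial of degree $k$, then $\mathbb Eg(\theta)^4\le9^k(\mathbb Eg(\theta)^2)^2$.*

Part (c) for a standard Gaussian vector is hypercontractivity (Janson, 1997, Chapter 5). It passes to the sphere because the Gaussian radius $R$ is independent of the direction and $\mathbb ER^{4k}\ge(\mathbb ER^{2k})^2$.

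## C Lemmas for the permuted treatment

### C.1 Lemmas

In Lemmas 3–5, $a\in V$ is an arbitrary unit vector and $\xi=\langle a,y\rangle$.

**Lemma 3** (Concentration). *The variables $\xi$ and $\sqrt d\langle a,v\rangle$ are subgaussian, and $\mathbb E\sum_i|v_i|^3\le Cd^{-1/2}$. For $j\le4$ and $J\le3$,*
$$\mathbb E\big(\sqrt d\langle a,v\rangle\big)^j=\sum_{i=0}^{J-1}\binom{-j/2}{i}\frac{\mathbb E[\xi^j\Delta^i]}{d^i}+O(d^{-J/2}).\tag{7}$$
*If $W=I$, the remainder is $O(r^{J/2}d^{-J})$.*

**Lemma 4** (Permutation moments). *There are numbers $k_3=\kappa+O(1/n)$, $k_{22}=1+O(1/n)$ and $k_4=\kappa^2-2+O(1/n)$ with the following property. For $b\perp\mathbf 1$ and symmetric matrices $A,A'$ that annihilate $\mathbf 1$,*
$$\mathbb E[\langle b,x_\pi\rangle\,x_\pi^\top Ax_\pi]=k_3\sum_ib_iA_{ii},\tag{8}$$
$$\mathrm{Cov}(x_\pi^\top Ax_\pi,x_\pi^\top A'x_\pi)=2k_{22}\Big(\mathrm{tr}AA'-\frac{\mathrm{tr}A\,\mathrm{tr}A'}{n-1}\Big)+k_4\Big(\sum_iA_{ii}A'_{ii}-\frac{\mathrm{tr}A\,\mathrm{tr}A'}n\Big).\tag{9}$$
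*If $W=I$ and $q=1/2$, then also*
$$\mathbb E[(\xi^2-1)\Delta^2]=O(\sqrt d).\tag{10}$$

**Lemma 5** (Gegenbauer moments).

*(a) For any weights, $m_1(a)=O(1/d)$, $\ m_2(a)=(a^\top Wa-1)/d+O(d^{-3/2})$ and $e_1=O(d^{-2})$.*

*(b) If $W=I$, then $e_2=O(d^{-3})$, $e_3=O(d^{-2})$, $e_4=O(d^{-5/2})$, and*
$$m_1(a)=-\frac{\kappa\sum_ia_iP_{ii}}{2d^{3/2}}+O(rd^{-5/2}),\qquad m_2(a)=O(d^{-2}),$$
$$m_3(a)=\frac{\kappa\sum_ia_i^3}{d^{3/2}}+O(d^{-2}),\qquad m_4(a)=\frac{k_4\sum_ia_i^4}{d^2}+O(d^{-5/2}).$$

*(c) If also $q=1/2$, then $m_1,m_3,e_1,e_3$ vanish, and*
$$m_2(a)=\frac2{d^2}\Big(\sum_ia_i^2P_{ii}-\frac1d\sum_iP_{ii}^2\Big)+O(d^{-5/2}).$$

**Lemma 6** (Laplace transform). *If $W=I$ and $d\to\infty$, then, uniformly over $b\in V$ of bounded norm,*
$$\mathbb Ee^{\sqrt d\langle b,v\rangle}=\exp\Big\{\sum_i\psi(b_i)\Big\}+o(1).$$

### C.2 Proofs of Lemmas

**Proof of Lemma 3.** Both $\xi$ and $\|y\|$ are convex, $C$-Lipschitz functions of $X_\pi$. By Lemma 2(a) and $\mathbb E\|y\|^2=d$, the variables $\xi$ and $\|y\|-\sqrt d$ are subgaussian. Thus each fixed $L^j$ norm of $\Delta$ is $O(\sqrt d)$, and $\mathbb P(\|y\|<\sqrt d/2)\le2e^{-cd}$.

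Outside the latter event, $\sqrt d|\langle a,v\rangle|\le2|\xi|$. Since $\sqrt d|\langle a,v\rangle|\le\sqrt d$ always, this variable is subgaussian. As $v_i$ is the inner product of $v$ with a column of $P$ of squared norm $P_{ii}\le1$,
$$\mathbb E\sum_i|v_i|^3\le C\sum_i(P_{ii}/d)^{3/2}\le Cd^{-1/2}.$$

To get (7), apply Taylor's theorem to $\xi^j(1+\Delta/d)^{-j/2}$ on $\{\|y\|\ge\sqrt d/2\}$. The remainder is at most $C|\xi|^j|\Delta/d|^J$. The complementary event and the conditioning on $y\neq0$ contribute $O(e^{-cd})$, by Cauchy–Schwarz.

If $W=I$, then $\Delta=p-1-\|(I-P)x_\pi\|^2$. Applying Lemma 2(a) to $\|(I-P)x_\pi\|$ shows that the $L^j$ norms of $\Delta$ are also $O(\sqrt p)$. $\square$

**Proof of Lemma 4.** By exchangeability, the third and fourth moment tensors of $x_\pi$ are linear combinations of the tensors $\delta_{\mathcal P}$. Here $\mathcal P$ is a partition of the index positions, and $\delta_{\mathcal P}$ indicates that the indices agree within each block. Each coefficient is a fixed linear combination of mixed moments. Those moments are within $O(1/n)$ of their values under sampling with replacement, for which the coefficient is the product of the cumulants of the blocks.

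Partitions with a singleton block contribute nothing on $\mathbf 1^\perp$. This gives (8), and
$$\mathbb E[x_\pi^\top Ax_\pi\cdot x_\pi^\top A'x_\pi]=k_{22}(\mathrm{tr}A\,\mathrm{tr}A'+2\,\mathrm{tr}AA')+k_4\sum_iA_{ii}A'_{ii}.$$
Taking $A=A'=I-\mathbf 1\mathbf 1^\top/n$ shows that $k_{22}-1=-2k_{22}/(n-1)-k_4/n$. Identity (9) follows.

For (10), generate $x_\pi$ as $D\varsigma$. The vector $\varsigma$ has $n/2$ independent random signs. The columns of $D$ are $\sqrt{1-1/n}\,(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$, one for each pair $\{i,j\}$ of an independent uniform perfect matching. Note that $\|D\|^2\le2$.

Let $A_0$ and $P_0$ be the off-diagonal parts of $D^\top aa^\top D$ and $D^\top PD$. Then
$$\xi^2-1=\delta_1+\varsigma^\top A_0\varsigma,\qquad\Delta=\delta_2+\varsigma^\top P_0\varsigma,$$
where $\delta_1=\|D^\top a\|^2-1$ and $\delta_2=\mathrm{tr}(D^\top PD)-d$ have mean zero. Averaging over the signs gives
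$$\mathbb E[(\xi^2-1)\Delta^2\mid D]=\delta_1(\delta_2^2+2\|P_0\|_F^2)+4\delta_2\,\mathrm{tr}(A_0P_0)+8\,\mathrm{tr}(A_0P_0^2).$$
We have $|\delta_1|\le1$, $\|P_0\|\le2$ and $\|P_0\|_F^2\le4d$. The nuclear norm of $A_0$ is at most $4$, so both traces are $O(1)$.

Both $\delta_1$ and $\delta_2$ are affine in the edge indicators of the matching. Each indicator has variance at most $1/(n-1)$. The covariance is $-1/(n-1)^2$ for adjacent edges and $2/\{(n-1)^2(n-3)\}$ for disjoint edges. The covariance matrix thus has absolute row sums at most $4/(n-1)$. Hence $\mathbb E\delta_1^2\le C/n$ and $\mathbb E\delta_2^2\le Cd/n$. The last display therefore has expectation $O(1+d/\sqrt n)=O(\sqrt d)$. $\square$

**Proof of Lemma 5.** The first four polynomials are
$$G_1=\rho,\quad G_2=\frac{d\rho^2-1}{d-1},\quad G_3=\frac{(d+2)\rho^3-3\rho}{d-1},\quad G_4=\frac{(d+2)(d+4)\rho^4-6(d+2)\rho^2+3}{d^2-1}.$$

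(a) Use (7) with $J=1$, together with $\mathbb E\xi=0$ and $\mathbb E\xi^2=a^\top Wa$. Also $e_1=\|\mathbb Ev\|^2=\sup_am_1(a)^2$.

(b) For $m_1$ and $m_2$, use (7) with $J=2$. By (8) and (9), $\mathbb E\xi\Delta=k_3\sum_ia_iP_{ii}$ and $\mathbb E\xi^2\Delta=O(1)$. Since $\sum_ia_iP_{ii}=-\sum_ia_i(1-P_{ii})$, Cauchy–Schwarz gives
$$\Big|\sum_ia_iP_{ii}\Big|\le\sqrt r,\tag{11}$$
so $k_3$ may be replaced by $\kappa$. For $m_3$ and $m_4$, use $J=1$ with $\mathbb E\xi^3=k_3\sum_ia_i^3$ and $\mathbb E\xi^4=3+k_4\sum_ia_i^4+O(1/n)$.

The bounds on $e_3$ and $e_4$ follow from $e_k=\mathbb Em_k(v')$ and $\mathbb E\sum_i|v_i'|^3\le Cd^{-1/2}$. Finally, with $\Sigma=\mathbb Evv^\top$,
$$e_2=\frac d{d-1}\|\Sigma-P/d\|_F^2\le d\,\sup_am_2(a)^2=O(d^{-3}).$$

(c) The odd terms vanish because $v$ and $-v$ have the same law. By (7) with $J=3$, then (10), then (9),
$$d\,\mathbb E\langle a,v\rangle^2-1=-\frac{\mathbb E\xi^2\Delta}d+\frac{\mathbb E\Delta^2}{d^2}+O(d^{-3/2})=-\frac{k_4}d\Big(\sum_ia_i^2P_{ii}-\frac1d\sum_iP_{ii}^2\Big)+O(d^{-3/2}).$$
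The $k_{22}$ terms cancel exactly. It remains to use $k_4=-2+O(1/n)$. $\square$

**Proof of Lemma 6.** We use the coupling of Hájek (1960). Draw $\tilde X$ with i.i.d. Bernoulli$(q)$ entries. Flip uniformly chosen entries of the over-represented type until there are $nq$ ones, and call the result $X_\pi$.

The difference $X_\pi-\tilde X$ is exchangeable, with expected squared norm at most $\sqrt n$. Since $b\perp\mathbf 1$, it follows that $\mathbb E\langle b,X_\pi-\tilde X\rangle^2\le\|b\|^2\sqrt n/(n-1)$. Also $\|y\|/\sqrt d\to1$ in probability. Hence $\sqrt d\langle b,v\rangle$ differs by $o_p(1)$ from $\langle b,\tilde X-q\mathbf 1\rangle/\sqrt{q(1-q)}$. Both are subgaussian, so their exponential moments differ by $o(1)$. $\square$

## D Proof of Proposition 1

Define $M_k(\theta)=\mathbb E_vQ_k(\sqrt d\langle v,\theta\rangle)$. By Lemma 1(a), the $M_k$ are orthogonal and $\mathbb EM_k^2=e_k$. By Lemma 1(b),
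$$|m_k(u)|+e_k\le C_jd^{-j/2}\quad\text{for all }k\ge j.\tag{12}$$
Also $e_1=\|\mathbb Ev\|^2\le C/d$. Therefore $\bar e:=\sum_{k=1}^{30}e_k$ satisfies $\bar e\le C/d$ and $\bar e=e_1+\dots+e_4+O(d^{-5/2})$.

There are three steps. We replace the permutation distribution by a smooth function, bound that function along the direction $u$, and invert it.

**Step 1: smoothing.** Let $F_\theta(t)=\mathbb P_v(\sqrt d\langle v,\theta\rangle\ge t)$. Expand the indicator of $[t,\infty)$ in the basis $Q_k$ and average over $v$:
$$F_\theta(t)=F(t)+\sum_{k=1}^{30}A_k(t)M_k(\theta)+R(\theta,t).$$
Since $\sum_kA_k(t)^2\le1$, bound (12) gives $\mathbb ER(\theta,t)^2\le\sup_{k>30}e_k\le Cd^{-31/2}$.

Cover $[-\sqrt d,\sqrt d]$ by a grid of mesh $d^{-4}$. By Chebyshev's inequality, $|R|\le d^{-4}$ at every grid point, except with probability $Cd^{9/2+8-31/2}=Cd^{-3}$. Except with probability $\bar e$, we also have $|M_k|\le1$ for all $k\le30$. In that case $F+\sum_{k\le30}A_kM_k$ is $C$-Lipschitz in $t$. Since $F_\theta$ is monotone, we conclude that
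$$\sup_t|R(\theta,t)|\le Cd^{-4}\quad\text{with probability at least }1-C(\bar e+d^{-3}).\tag{13}$$

**Step 2: conditioning.** Write
$$\theta=\frac{t^*}{\sqrt d}\,u+\sqrt{1-t^{*2}/d}\;w,$$
where $w$ is a unit vector orthogonal to $u$. Then $U=F(t^*)$ is uniform on $(0,1)$ and independent of $w$. Regard $M_k$ as a function $M_k(t,w)$, and put
$$N^2=\sum_{k=1}^{30}\mathbb E[M_k^2\mid w],\qquad\delta(\alpha)=\sum_{k=1}^{30}A_k(t_\alpha)M_k(t_\alpha,w).$$
Both depend on $\theta$ only through $w$. We have
$$\hat p=F_\theta(t^*)=U+\delta(U)+R(\theta,t^*).$$

Because $Q_k$ has the parity of $k$, the function $M_k$ agrees on the sphere with a homogeneous polynomial of degree $k$. This has two consequences. First, Lemma 2(c) gives $\mathbb EN^4\le C\bar e^2$. Hence
$$\mathbb E\big[(1+N)\,\mathbb I\{N>d^{-1/4}\}\big]\le2d\,\mathbb EN^4\le C\bar e.\tag{14}$$

Second, for fixed $w$, $M_k(t,w)$ equals $(1-t^2/d)^{k/2}$ times a polynomial of degree at most $k$ in $t/\sqrt{1-t^2/d}$. Since $f\ge c$ on $[-1,1]$, equivalence of norms on polynomials of degree at most 30 bounds its coefficients by $CN$. Thus $|M_k|+|\partial_tM_k|\le CN(1+|t|)^k$ for $t^2\le d/2$. Using Lemma 1(c) and $dt_\alpha/d\alpha=-1/f(t_\alpha)$, we obtain
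$$|\delta(\alpha)|\le CNf(t_\alpha)\ell_\alpha^{60},\qquad|\delta'(\alpha)|\le CN\ell_\alpha^{60}\qquad(\alpha\in\mathcal I).\tag{15}$$
If $N\le d^{-1/4}$, Lemma 1(d) then gives $|\delta'|\le1/2$ and $|\delta(\alpha)|\le\min(\alpha,1-\alpha)/8$ on $\mathcal I$.

**Step 3: inversion.** Fix $\alpha\in\mathcal I$. Work on the event that the bound in (13) holds, $N\le d^{-1/4}$ and $U\in\mathcal I$. Its complement has probability $O(\bar e+d^{-3})$.

Suppose that exactly one of $\{\hat p\le\alpha\}$ and $\{U+\delta(\alpha)\le\alpha\}$ occurs. Then
$$|U+\delta(\alpha)-\alpha|\le|\delta(U)-\delta(\alpha)|+Cd^{-4}.\tag{16}$$
Since $|\delta'|\le1/2$, this implies
$$|U-\alpha|\le2|\delta(\alpha)|+Cd^{-4}\le\min(\alpha,1-\alpha)/2.$$
By (15) and Lemma 1(d), the right side of (16) is then at most
$$CN\ell_\alpha^{60}\big(|\delta(\alpha)|+d^{-4}\big)+Cd^{-4}\le C(N^2+d^{-4}),$$
because $f(t_\alpha)\ell_\alpha^{120}$ is bounded. Thus $U$ lies in an interval determined by $w$, of length $C(N^2+d^{-4})$. This has probability $O(\bar e+d^{-4})$.

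On $\{N\le d^{-1/4}\}$ we have $\mathbb P(U+\delta(\alpha)\le\alpha\mid w)=\alpha-\delta(\alpha)$. With (14) and Lemma 1(a), it follows that
$$\mathbb P(\hat p\le\alpha)=\alpha-\mathbb E\delta(\alpha)+O(\bar e+d^{-3}),\qquad\mathbb E\delta(\alpha)=\sum_{k=1}^{30}A_k(t_\alpha)Q_k(t_\alpha)m_k(u).$$
Lemma 1(d) and (12) with $j=5$ give the proposition on $\mathcal I$. Outside $\mathcal I$ and at its endpoints, $c_k(\alpha)=O(d^{-5/2})$. The remaining levels therefore follow by monotonicity in $\alpha$. $\square$

## E Proof of Proposition 2

Lemma 3 verifies the hypothesis of Proposition 1. Substituting Lemma 5(a,b) gives (4), since by (11)
$$d^{-3/4}|m_1(u)|\le C\sqrt r\,d^{-9/4}\le C(d^{-2}+rd^{-5/2}).$$
When $q=1/2$, Lemma 5(b,c) makes the remainder $O(d^{-5/2})$. The terms $k=2$ and $k=4$ then give (5). $\square$

## F Proof of Theorem 1

**Upper bounds.** Part (a) follows from (5), and part (b) from (4) and (11). Part (c) follows from Proposition 1, Lemma 5(a) and (12).

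For the two-sided $p$-value $\hat p_2$, let $\hat p_\pm$ be (3) with $v$ multiplied by an independent random sign. If $\langle u,\theta\rangle>0$, then $\hat p_\pm=\hat p_2/2$. Otherwise $\hat p_\pm\ge1/2$. By the symmetry of $\theta$,
$$\mathbb P(\hat p_2\le\alpha)=2\,\mathbb P(\hat p_\pm\le\alpha/2).$$
The random sign makes $m_k$ and $e_k$ vanish for odd $k$ and leaves them unchanged for even $k$. Proposition 1 and Lemma 5(b) give the bound $Cd^{-2}$.

**Extremal designs.** Fix $1\le k\le p-1$ and $1\le l\le d$. Choose a set $S_1$ of $k$ treated samples, a set $S_0$ of $l$ controls, and a set $S\supset S_1\cup S_0$ of size $d+k+1$. Let $Z^*$ equal $k/(k+l)$ on $S_1\cup S_0$ and equal $X$ elsewhere. In the design $\mathcal D(k,l)$, the space $\mathrm{col}(Z)$ is spanned by:

- the intercept and $Z^*$;
- the vectors supported on $S_1$ that sum to zero;
- the indicators of the samples outside $S$.

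Its dimension is $2+(k-1)+(p-k-1)=p$. The vector $X-Z^*$ is orthogonal to it. With equal weights, therefore, $u\propto\mathbf 1_{S_1}/k-\mathbf 1_{S_0}/l$.

**Lower bound in (a).** Take $\mathcal D(1,1)$, with at least $d/3$ treated samples and $d/3$ controls in $S$. On $S$, the leverages $1-P_{ii}$ are those of a simple regression on the bounded covariate $Z^*$, whose variance is bounded below. Hence $P_{ii}=1-O(1/d)$ on $S$, while $P_{ii}=0$ off $S$. Since $\sum_iu_i^4=1/2$, expansion (5) becomes
$$\mathbb P(\hat p\le\alpha)-\alpha=\frac{\varphi(z)H_3(z)H_4(z)}{24d^2}+O(d^{-5/2}).$$

**Lower bound in (b).** The functions $z\varphi(z)$ and $H_2(z)H_3(z)\varphi(z)$ are linearly independent, and $|\kappa|\ge c$. So (4) gives
$$\mathrm{Err}\ge c\,d^{-3/2}\Big(\Big|\sum_iu_iP_{ii}\Big|+\Big|\sum_iu_i^3\Big|\Big)-C\sqrt r\,d^{-2}.$$
If $r<6/q_0$, take $\mathcal D(1,2)$, for which $\sum_iu_i^3=1/\sqrt6$.

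Otherwise take $\mathcal D(k,k)$ with $k=\lfloor q_0r\rfloor\ge6$. The space $V$ has codimension two among the vectors that are supported on $S$ and constant on $S_1$. Hence $\sum_{S_1}P_{ii}\le1$ and $\sum_{S_0}P_{ii}\ge k-2$. It follows that $|\sum_iu_iP_{ii}|\ge(k-3)/\sqrt{2k}\ge c\sqrt r$.

**Lower bound in (c).** Take $\mathcal D(1,1)$, with weight $K$ on the two samples of $S_1\cup S_0$ and weight $1$ elsewhere. Normalization changes the weights by a factor $1+O(1/d)$, and still $u=(\mathbf 1_{S_1}-\mathbf 1_{S_0})/\sqrt2$. Swapping the two samples negates $u$ and preserves the law of $v$, so $m_1(u)=0$.

By Lemma 5(a), $m_2(u)=(K-1)/d+O(d^{-3/2})$. Since $\mathbb Ev^\top Wv=1+O(1/d)$, the same lemma gives $e_1+e_2=O(d^{-3/2})$. Proposition 1 and (12) yield
$$\mathbb P(\hat p\le\alpha)-\alpha=-c_2(\alpha)\frac{K-1}d+O(d^{-3/2}).\qquad\square$$

## G Proof of Theorem 2

Put $\nu=d-1$ and write $P\epsilon=g_1u+g$ with $g\perp u$. Then $\tau=\sqrt\nu\,g_1/\|g\|$ has Student's $t_\nu$ law. It is independent of $\omega=\sqrt\nu\,g/\|g\|$. Let $\rho=\langle u,v\rangle$ and $s=(v-\rho u)/(1-\rho)$. For $\rho<1$,
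$$\langle v,\theta\rangle\ge\langle u,\theta\rangle\iff\langle s,\omega\rangle\ge\tau,\qquad\|s\|^2=\frac{1+\rho}{1-\rho}.$$

From now on, condition $v$ on $|\rho|\le1/2$. This preserves subgaussianity and Lemma 6. It changes $\hat p$ by $O(e^{-cd})=o(\alpha)$, and the claimed limits are unaffected when $\alpha$ is replaced by $\alpha(1+o(1))$. We may therefore take
$$\hat p=\Psi_\omega(\tau),\qquad\Psi_\omega(b)=\mathbb P_v(\langle s,\omega\rangle\ge b).$$

Define $\mathcal M(\gamma)=\mathbb Ee^{\gamma\sqrt d\rho}$ and $\Gamma=e^{2\lambda^2}/\mathcal M(2\lambda)$. In case (a), $\Gamma\to1$. In case (b), Lemma 6 shows that $\Gamma$ equals the right side of (6). It suffices to prove that $\mathbb P(\hat p\le\alpha)/\alpha-\Gamma\to0$. Passing to a subsequence, we assume that $\Gamma$ converges; its limit is finite and positive.

Below, $\gamma$ is a bounded sequence, which tends to zero in case (a). Primes denote independent copies.

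**Step 1: a factorization.** We claim that
$$\mathbb E\exp\{\gamma\sqrt d(\rho+\rho'+\langle v,v'\rangle)\}=e^{\gamma^2/2}\mathcal M(\gamma)^2+o(1).\tag{17}$$
In case (a), both sides tend to one by subgaussianity. In case (b), condition on $v'$ and apply Lemma 6 to $\gamma(u+v')$. Since $|\psi'(t)-t|\le Ct^2$,
$$\sum_i\psi(\gamma u_i+\gamma v_i')=\sum_i\psi(\gamma u_i)+\frac{\gamma^2}2+\gamma^2\langle u,v'\rangle+O(\|v'\|_\infty).$$
The last two terms are bounded, and they tend to zero in probability by Lemma 3. This proves (17).

**Step 2: the permutation tail concentrates.** Let $b\to\infty$, with $\gamma=b^2/\sqrt d$ as above. We claim that
$$\frac{\Psi_\omega(b)}{\mathbb P(\tau\ge b)}-e^{-\gamma^2/2}\mathcal M(\gamma)\to0\quad\text{in probability}.\tag{18}$$

We compute two moments. Let $\eta$ be the cosine of the angle between $s$ and $s'$:
$$\eta=\frac{\langle v,v'\rangle-\rho\rho'}{\sqrt{(1-\rho^2)(1-\rho'^2)}}.$$
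Then $\sqrt d\,\eta$ is subgaussian and equals $\sqrt d\langle v,v'\rangle+o_p(1)$. Given $v,v'$ with $|\eta|<1$, the projections $(t,t')$ of $\omega$ on the directions of $s$ and $s'$ have density
$$\frac{\nu-2}{2\pi\nu\sqrt{1-\eta^2}}\Big(1-\frac{\mathcal Q}\nu\Big)_+^{(\nu-4)/2},\qquad\mathcal Q=\frac{t^2-2\eta tt'+t'^2}{1-\eta^2}.$$
For $|\eta|\le1/2$ this is at most $Ce^{-\mathcal Q/2}$. Let $\Pi$ be the conditional probability that $t\ge b/\|s\|$ and $t'\ge b/\|s'\|$, so that $\mathbb E\Psi_\omega(b)^2=\mathbb E\Pi$.

First suppose that $\sqrt d(|\rho|+|\rho'|+|\eta|)$ is bounded. Substitute $t=b/\|s\|+\zeta/b$ and $t'=b/\|s'\|+\zeta'/b$. For bounded $\zeta,\zeta'$,
$$\mathcal Q=2b^2-2b^2(\rho+\rho'+\eta)+2(\zeta+\zeta')+o(1),\qquad\Big(1-\frac{\mathcal Q}\nu\Big)^{(\nu-4)/2}=e^{-\mathcal Q/2-\gamma^2+o(1)}.$$
For all $\zeta,\zeta'\ge0$, convexity shows that $\mathcal Q$ exceeds its value at $\zeta=\zeta'=0$ by at least $\zeta+\zeta'$. Dominated convergence gives
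$$\Pi=\bar\Phi(b)^2\exp\{b^2(\rho+\rho'+\eta)-\gamma^2+o(1)\}.$$

For all $v,v'$ we also have
$$\Pi\le C\bar\Phi(b)^2\exp\{Cb^2(|\rho|+|\rho'|+|\eta|)\}.$$
When $|\eta|\le1/2$, this follows from $\mathcal Q\ge(t^2+t'^2)/(1+|\eta|)$ and the Mills ratio. When $|\eta|>1/2$, the right side exceeds one for large $C$. Since $b^2=\gamma\sqrt d$, subgaussianity makes $\Pi/\bar\Phi(b)^2$ uniformly integrable. By (17),
$$\mathbb E\Psi_\omega(b)^2=\bar\Phi(b)^2\{e^{-\gamma^2/2}\mathcal M(\gamma)^2+o(1)\}.$$

The same calculation with the one-dimensional density, proportional to $(1-t^2/\nu)_+^{(\nu-3)/2}$, gives
$$\mathbb E\Psi_\omega(b)=\bar\Phi(b)\{e^{-\gamma^2/4}\mathcal M(\gamma)+o(1)\}.$$
Thus the variance of $\Psi_\omega(b)$ is $o(\bar\Phi(b)^2)$.

Finally, the Student density $f_\nu$ satisfies $f_\nu(b)=\varphi(b)e^{\gamma^2/4+o(1)}$ and
$$\int_b^\infty(1+t^{-2})f_\nu(t)\,dt=(1+b^2/\nu)f_\nu(b)/b.$$
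Hence $\mathbb P(\tau\ge b)=\bar\Phi(b)e^{\gamma^2/4+o(1)}$, and (18) follows.

**Step 3: integration over the observed statistic.** Define $b_h$ by $\mathbb P(\tau\ge b_h)=h\alpha$. By independence of $\tau$ and $\omega$,
$$\frac{\mathbb P(\hat p\le\alpha)}\alpha=\int_0^{1/\alpha}\mathbb P\big(\Psi_\omega(b_h)\le\alpha\big)\,dh.\tag{19}$$
For fixed $h$, the Student tail estimate gives $b_h^2\sim2\log(1/\alpha)$, so $b_h^2/\sqrt d=2\lambda+o(1)$. By (18), $\Psi_\omega(b_h)/\alpha-h/\Gamma\to0$ in probability. The integrand therefore tends to one for $h<\lim\Gamma$ and to zero for $h>\lim\Gamma$. It remains to find an integrable bound.

**Step 4: domination.** Let $\Psi_\omega^{-1}(t)=\sup\{b:\Psi_\omega(b)\ge t\}$. By the Neyman–Pearson lemma,
$$\int_0^t\Psi_\omega^{-1}=\sup\big\{\langle\mathbb E[\chi(v)s],\omega\rangle:\ 0\le\chi\le1,\ \mathbb E\chi(v)=t\big\}.$$
For every unit $a\perp u$, the variable $\sqrt d\langle s,a\rangle$ is subgaussian. Hence $\|\mathbb E[\chi(v)s]\|\le Ct\sqrt{\log(1/t)/d}$ for $t\le1/2$. The averaged quantile
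$$L(\omega)=\frac1\alpha\int_\alpha^{2\alpha}\Psi_\omega^{-1}$$
is therefore Lipschitz with constant $C\sqrt{\log(1/\alpha)/d}\le C/b_1$. From here on, constants may depend on the bound for $\lambda$.

Fix $h_0>\max(1,2\lim\Gamma)$. By (18), $\Psi_\omega(b_{h_0})\ge2\alpha$ with probability tending to one. So the median of $L$ is eventually at least $b_{h_0}$. On the other hand, $\Psi_\omega(b_h)\le\alpha$ implies $L\le b_h$. For $h>h_0$, Lemma 2(b) gives
$$\mathbb P\big(\Psi_\omega(b_h)\le\alpha\big)\le2\exp\{-c\,b_1^2(b_{h_0}-b_h)^2\}.$$

Since $|f_\nu'(t)|\le2|t|f_\nu(t)$, the hazard rate of $\tau$ is at most $Cb_1$ on $(-\infty,b_1]$. Hence $\log(h/h_0)\le Cb_1(b_{h_0}-b_h)$. For $h>h_0$, the integrand in (19) is thus at most $2\exp\{-c\log^2(h/h_0)\}$. This is integrable, and dominated convergence completes the proof. $\square$

## H Results for non-Gaussian outcomes

**Proof of Proposition 3.** Put $\sigma^2=(1+\phi\mu_1)/\mu_1$, which tends to zero, and $\tilde Y_i=(Y_i-\mu_i)/(\sigma\mu_i)$. Each $Y_i$ is Poisson given a gamma-distributed mean. The gamma shape $1/\phi$ and the mean $\mu_i$ both diverge, so both layers are asymptotically normal. Thus $\tilde Y$ converges in law to $N(0,W^{-1})$.

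Let $\bar W=\mu_1/(1+\bar\phi\mu_1)$. At the coefficient $\beta+\sigma b$, the $i$th residual is
$$\frac{Y_i-\mu_ie^{\sigma b^\top Z_i}}{1+\bar\phi\mu_ie^{\sigma b^\top Z_i}}=\sigma\bar W\{W_i(\tilde Y_i-b^\top Z_i)+o_p(1)\},$$
and the $i$th working weight is $\bar W\{W_i+o(1)\}$. Both statements hold uniformly for bounded $b$.

The working log-likelihood is concave. By the last display, its rescaled gradient approaches that of a strictly concave quadratic. So, with probability tending to one, its maximizer in $b$ exists, and it is within $o_p(1)$ of the weighted least squares coefficient of $\tilde Y$ on $Z$. Up to a common positive factor, the finitely many NB statistics $T(X_\pi)$ therefore converge jointly to their Gaussian counterparts.

In the limit, $T(X_\pi)=T(X)$ has positive probability only if $X_\pi-tX\in\mathrm{col}(Z)$ for some $t>0$. In that case the NB statistics also tie exactly, because $Z^\top\hat r=0$. The $p$-value thus converges in law. It takes values in a fixed finite set, so it also converges in total variation. $\square$

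**Necessity of normality.** Let the errors be i.i.d. with mean zero and variance one. Take $\mathcal D(1,1)$ with $p=2$, $q=1/2$, equal weights, $S_1=\{1\}$ and $S_0=\{2\}$.

As $n\to\infty$, we have $\|\epsilon-P\epsilon\|=O_p(1)$ and $\|\epsilon\|_\infty=o_p(\sqrt n)$. Hence $\|P\epsilon\|^2/d\to1$ and $\|P\epsilon\|_\infty/\sqrt d\to0$ in probability. Lemma 6, applied to multiples of $P\epsilon/\sqrt d$, shows that the permutation law of $\langle v,\epsilon\rangle$ tends to $N(0,1)$. Therefore $\hat p\to\bar\Phi((\epsilon_1-\epsilon_2)/\sqrt2)$ in probability.

If $\mathrm{Err}\to0$, this limit is uniform, so $\epsilon_1-\epsilon_2$ is normal. By Cramér's decomposition theorem, $\epsilon_1$ is normal. $\square$
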